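# Adaptive test on mixture components when the mixing-weights are exact proportions

Claude

*Autonomous unpublished manuscript*

**Summary:** Two independent samples of size $n$ are divided into the same groups, and each group contains an exactly known number of individuals from each of $M$ components. We test whether the samples have the same mixing-components. We assume that $M$ is fixed, that no component is rare, and that the components are bounded densities on $[0,1]$ whose differences lie in a Besov ball of smoothness $s>0$. We determine the minimax and adaptive minimax rates, up to constants, for all group sizes and all weights. The Gram matrix of the weights may be singular. For groups of a fixed size and a fixed Gram matrix, consistent testing is possible if and only if the kernel contains no nonzero vector with entries in $\{-1,0,1\}$. When the matrix is singular, adaptation costs nothing.

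**Key words:** Adaptation, aggregated data, Besov spaces, hypothesis testing, minimax theory, mixture models, permutation mixtures.

*Mathematics Subject Classification:* 62G10, 62G20, 62C20.

## 1 Introduction

Mixtures with varying weights describe data in which the class of each individual is missing while aggregated information is available (see Maiboroda [13]). For two such samples, Autin and Pouet [1, 2] test the equality of the mixing-components, extending the one-component results of Butucea and Tribouley [4]. They obtain the minimax rate $n^{-2s/(4s+1)}$, and they prove for $s>1/4$ that adaptation replaces $n$ by $n/\sqrt{\ln\ln n}$. The Gram matrix $\Gamma$ of the weights must be invertible. Its smallest eigenvalue may tend to zero [3], but if it vanishes the components are not identifiable.

In these works the hidden labels are independent. Yet the first example of [1] is a firm for which the proportions of men and women in each department are known exactly. If a whole department is observed, its weights are then counts rather than probabilities. Every observation keeps the same marginal density, but the labels become dependent. We ask what the rate of testing is in this case, and whether $\Gamma$ still has to be invertible.

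We answer for every design, with $M$ fixed, bounded densities on $[0,1]$ and mean weights bounded from below. If there are $G$ groups and $\lambda\ge0$ is the smallest eigenvalue of $\Gamma$, the minimax rate is
$$\varrho+\max\big(n\lambda,\sqrt G\big)^{-\frac{2s}{4s+1}},$$
where $\varrho$ is the value of an explicit optimization problem in $2M$ real variables. Adaptation divides $n\lambda$ by a factor of order $\sqrt{\ln\ln(n\lambda)}$ and leaves $\sqrt G$ and $\varrho$ unchanged.

In particular, the weights need not vary at all. Suppose that all groups have size $r$ and the same fixed weights, and that the subset sums of these weights are distinct. Then the rate is
$$\Big(\frac rn\Big)^{\frac{s}{4s+1}}+\Big(\frac{r^{2M-2}}n\Big)^{\frac1{4M-2}}$$
as long as $r^{2M-2}\le n$, whether or not $s$ is known.

We know of no earlier rate of testing for this model. Hinkley [10] compared the two members of unordered pairs in a parametric setting. Han and Niles-Weed [8] showed that a randomly permuted sample is close to an i.i.d. one. Vandermeulen and Scott [16] consider groups whose members share one label, and Fan, Ke and Shi [7] estimate components from groups with unknown weights under an anchor condition.

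Several of our tools have precedents. The exponent $1/(4M-2)$ is that of Heinrich and Kahn [9] and Wu and Yang [17] for parametric mixtures. Finding a subspace from second moments before comparing higher moments is the strategy of Doss, Wu, Yang and Zhou [6] for Gaussian mixtures. Expansions in symmetric polynomials appear in [8] and in Roos [14], and moment matching for sums of Bernoulli variables in Daskalakis and Papadimitriou [5]. Here we need the exact power of the group size attached to each moment, for groups that may all differ. Lemmas 4 and 5 give it from both sides.

Section 2 describes the model and Section 3 the test. Section 4 contains the upper bound (Theorem 1), the lower bound (Theorem 2) and their consequences. The technical lemmas are gathered in Section 5.

## 2 Set-up and testing problem

Fix $M\ge2$ and $R\ge2$. The mixing-components $p_1,\dots,p_M$ and $q_1,\dots,q_M$ are densities supported in $[0,1]$ and bounded by $R$. We write $\nabla_l=p_l-q_l$.

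**Definition 2.1.** *Each of the independent samples $Y$ and $Z$ consists of $G$ independent groups, of sizes $r_1,\dots,r_G\ge1$ with sum $n$. Group $g$ has a known probability vector $\omega(g)\in\mathbb R^M$ and contains exactly $r_g\omega_l(g)$ individuals with label $l$, in uniformly random order. The labels are not observed. Given the labels, the observations are independent, and one with label $l$ has density $p_l$ in $Y$ and $q_l$ in $Z$.*

**Assumption 1.** *For some $w>0$ and every $l$, $\;G^{-1}\sum_g\omega_l(g)\ge w$.*

Take an orthonormal wavelet basis of $\mathbb L_2(\mathbb R)$ whose generators $\phi,\psi$ are bounded and supported in $[-L,L)$, with $L$ an integer. As in [2], $\mathcal B^s_{2,\infty}(R)$ is the set of functions whose wavelet coefficients satisfy $\sum_{j'\ge j}\sum_k\beta_{j'k}^2\le R^22^{-2js}$ for all $j\ge0$.

The null set $\Theta_0$ is defined by $\overrightarrow p=\overrightarrow q$. The set $\Theta_1(s,\rho)$ is defined by
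$$\nabla_l\in\mathcal B^s_{2,\infty}(R)\ \text{ for all } l,\qquad \max_l\|\nabla_l\|_2\ge\rho.$$
We fix $0<s_\star\le s^\star$. The case $s_\star<s^\star$ is the adaptive one.

**Definition 2.2.** *Let $\Gamma=n^{-1}\sum_g r_g\,\omega(g)\omega(g)^T$, let $\lambda$ be its smallest eigenvalue, and put $N=n\lambda$. For $x,y\in[-1,1]^M$, with powers taken entrywise, put*
$$D(x,y)^2=\sum_{k=1}^{2M-1}\sum_{g=1}^G r_g^{2-k}\big(\omega(g)\cdot(x^k-y^k)\big)^2,\qquad \varrho=\max\{|x-y|_\infty:\ D(x,y)\le1\}.$$
*Let $l_N=1$ if $s_\star=s^\star$, and $l_N=(\ln\ln(N+16))^{-1/2}$ otherwise. Finally, put*
$$\nu=\max\big(Nl_N,\sqrt G\big),\qquad \rho(s)=\varrho+\nu^{-\frac{2s}{4s+1}}.$$

The term $k=1$ of $D^2$ is $n(x-y)^T\Gamma(x-y)$, so $\varrho\le N^{-1/2}$. The other terms are the contribution of the exact counts. Since $D(x,y)\ge\tau D(x/\tau,y/\tau)$ for $\tau\ge1$,
$$\tau\ge1\ \text{ and }\ |x-y|_\infty>\tau\varrho\quad\Longrightarrow\quad D(x,y)>\tau. \tag{2.1}$$

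The risk of a test $\Delta$ is
$$\mathcal R(\Delta,C)=\sup_{\Theta_0}\mathbb P(\Delta=1)+\sup_{s\in[s_\star,s^\star]}\ \sup_{\Theta_1(s,C\rho(s))}\mathbb P(\Delta=0),$$
where a supremum over an empty set is zero. We fix $\gamma\in(0,1)$. Unless stated otherwise, constants depend only on $M,R,w,s_\star,s^\star,\gamma$ and the wavelets.

## 3 Adaptive test procedure $\Delta^\star$

Let $V_j$ be the space of functions on $[0,1]$ that are constant on the dyadic intervals of length $2^{-j}$. Let $\Pi_j$ denote the orthogonal projection on $V_j$, and also its kernel. The integer $j_0$ is given by Lemma 1, and $e_k$ is the $k$-th elementary symmetric polynomial.

All our statistics are symmetric within groups. When studying them we may therefore regard the labels as fixed and the observations as independent.

### 3.1 Comparison of first moments

This part adapts the test of [2]. It is used only if $N$ exceeds a constant $N_0$.

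Fix $l$ and let $\alpha_g$ be the $l$-th entry of $(n\Gamma)^{-1}\omega(g)$. List the $2n$ observations as $X_i$, with weight $\beta_i=\alpha_g$ in group $g$ of $Y$ and $\beta_i=-\alpha_g$ in group $g$ of $Z$. Put
$$T_{j,l}=\sum_{i\ne i'}\beta_i\beta_{i'}\Pi_j(X_i,X_{i'}),\qquad \mathcal J=\Big\{j_0+\Big\lceil\tfrac{2\log_2(Nl_N)}{4s+1}\Big\rceil:\ s\in[s_\star,s^\star]\Big\}.$$
The test $\Delta^{(1)}$ rejects if $T_{j,l}>t\,2^{j/2}/(Nl_N)$ for some $l$ and some $j\in\mathcal J$, where $t$ is a constant.

### 3.2 Choice of directions

This part and the next are used only if $G\ge8M^3/w$.

For a set $\mathcal A$ of groups and $k\le 2M-1$, let $H_k^{\mathcal A}$ be the orthogonal projector of $\mathbb R^{\mathcal A}$ on
$$\big\{(r_g^{1-k/2}\,\omega(g)\cdot v)_{g\in\mathcal A}:\ v\in\mathbb R^M\big\}.$$
Its trace is at most $M$, and every $b$ in its range satisfies
$$b(g)^2\le (H_k^{\mathcal A})_{gg}\|b\|^2. \tag{3.1}$$
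The *leverage* of $g$ is $\sum_k(H_k^{\{1,\dots,G\}})_{gg}$. The leverages add up to at most $2M^2$.

For each $l$, at least $wG/2$ groups have $\omega_l(g)\ge w/2$. Select among them the $\lfloor wG/(8M^3)\rfloor$ groups of smallest leverage. Let $\mathcal G_0$ be the union of these $M$ selections, $G_0$ its cardinality and $\mathcal G_1$ its complement. Then $G_0\ge cG$, and the mean weights $\bar\omega_l$ over $\mathcal G_0$ are at least $w/(2M)$. The total leverage of $\mathcal G_0$ is at most $1/2$. By (3.1), the groups of $\mathcal G_1$ thus contribute at least half of $D(x,y)^2$, for all $x,y$.

For a function $u$, put $S_g(u)=r_g^{-1/2}\sum_iu(Y_{g,i})$ and
$$\widehat Q(u)=\frac1{G_0}\Big[\sum_{g\in\mathcal G_0}\frac1{r_g}\sum_iu(Y_{g,i})^2-\big\|(I-H_1^{\mathcal G_0})S(u)\big\|^2\Big].$$
Exact counts reduce the variance of the group sums. The form $\widehat Q$ measures this reduction, and estimates
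$$Q_p(u)=\sum_l\bar\omega_l\langle u,p_l\rangle^2.$$

Let $\varepsilon_j=(2^j/G)^{1/4}$, and let $\kappa\le1$ be the constant of Lemma 3. For a level $j$ with $\varepsilon_j\le\kappa$, define
$$\mathcal U_j=\{u\in V_j:\ \|u\|_2\le1,\ \|u\|_\infty\le\kappa/\varepsilon_j\}.$$
Choose $\hat p_1,\dots,\hat p_M\in V_j$, with values in $[0,R]$, that minimize $\sup_{\mathcal U_j}|\widehat Q-Q_{\hat p}|$. Define $\hat q_1,\dots,\hat q_M$ in the same way from $Z$. The *directions of level $j$* are the elements of an orthonormal basis of the span of these $2M$ functions, divided by $\sqrt R$.

### 3.3 Comparison of higher moments

Let $u$ be a direction. Under every component, $\mathbb Eu^2\le1$. Put $x_l=\langle u,p_l\rangle$ and, for $g\in\mathcal G_1$,
$$m_k(g)=\omega(g)\cdot x^k,\qquad b_k(g)=r_g^{1-k/2}m_k(g),\qquad W_k(g;\mu)=r_g^{-k/2}e_k\big((u(Y_{g,i})-\mu)_i\big).$$
Lemma 4 constructs known Lipschitz functions $F_{k,g}$ such that, for $2\le k\le2M-1$,
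$$b_k(g)=(-1)^{k-1}k\,\mathbb EW_k(g;m_1(g))+F_{k,g}\big(b_1(g),\dots,b_{k-1}(g)\big). \tag{3.2}$$
We set $\hat b_1=H_1^{\mathcal G_1}S(u)$ and $\hat\mu_g=r_g^{-1/2}\hat b_1(g)$, and then recursively
$$\hat b_k=H_k^{\mathcal G_1}\Big((-1)^{k-1}k\,W_k(g;\hat\mu_g)+F_{k,g}\big(\hat b_1(g),\dots,\hat b_{k-1}(g)\big)\Big)_{g\in\mathcal G_1}.$$
Let $\hat b^Y=(\hat b_1,\dots,\hat b_{2M-1})$, and let $\hat b^Z$ be its analogue for $Z$.

**Definition 3.1.** *Let $j_1$ be the smallest $j\ge0$ with $\varepsilon_j\ge\varrho$, and let $\tau_j=\tau\,2^{(j-j_1)/4}$ for a constant $\tau\ge1$. The test $\Delta^{(2)}$ rejects if $\|\hat b^Y-\hat b^Z\|>2\tau_j$ for some direction of some level $j\ge j_1$ with $\varepsilon_j\le\kappa$. Our test is $\Delta^\star=\max(\Delta^{(1)},\Delta^{(2)})$, an unused test being set to zero.*

## 4 Adaptive minimax optimality of $\Delta^\star$

**Theorem 1 (Upper bound).** *There are constants $N_0,t,\tau,C^\star$ such that $\mathcal R(\Delta^\star,C^\star)\le\gamma$ for every design satisfying Assumption 1.*

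*Proof.* Since $\|\nabla_l\|_2^2\le2R$, the alternative is empty for large $C^\star$ if $\nu$ is below any given constant. Otherwise we apply Proposition 4.1 when $\nu=Nl_N$ and Proposition 4.2 when $\nu=\sqrt G$. The first-type errors of the two tests add up to at most $\gamma/2$. □

**Proposition 4.1.** *For suitable $t,N_0,C^\star$ and $N\ge N_0$, the test $\Delta^{(1)}$ errs with probability at most $\gamma/4$ on $\Theta_0$ and on each $\Theta_1(s,C^\star(Nl_N)^{-2s/(4s+1)})$, $s\in[s_\star,s^\star]$.*

*Proof.* Let $f_i$ be the density of $X_i$ given its label. The counts being exact,
$$\sum_i\beta_if_i=\nabla_l,\qquad \sum_i\beta_i^2\le 2/N,\qquad |\beta_i|\le1/N.$$
With $\theta=\Pi_j\nabla_l$, the Hoeffding decomposition reads
$$T_{j,l}=\|\theta\|_2^2-\sum_i\beta_i^2\|\Pi_jf_i\|_2^2+T'+U.$$
The second term lies in $[-2R/N,0]$. The linear term $T'$ is the centered version of $2\sum_i\beta_i(\theta-\beta_i\Pi_jf_i)(X_i)$, so its variance is at most $C(\|\theta\|_2^2/N+N^{-3})$.

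The last term is a degenerate statistic $U=\sum_{i'<i}h_{ii'}(X_i,X_{i'})$. By Houdré and Reynaud-Bouret [12], for $x>0$ and an absolute constant $C$,
$$\mathbb P\big(|U|>C(\mathsf C\sqrt x+\mathsf Dx+\mathsf Bx^{3/2}+\mathsf Ax^2)\big)\le Ce^{-x}.$$
The four parameters and their bounds in our case are:

- $\mathsf A=\max\|h_{ii'}\|_\infty\le C2^j/N^2$;
- $\mathsf B^2=\max_i\sup_y\sum_{i'\neq i}\mathbb Eh_{ii'}(y,X_{i'})^2\le C2^j/N^3$;
- $\mathsf C^2=\sum\mathbb Eh_{ii'}^2\le C2^j/N^2$;
- $\mathsf D=\sup\sum_{i'<i}\mathbb E[h_{ii'}\,a_i(X_i)\,a'_{i'}(X_{i'})]\le C/N$, the supremum being over functions with $\sum\mathbb Ea_i^2\le1$ and $\sum\mathbb Ea_i'^2\le1$.

These bounds follow from $f_i\le R$, $\;0\le\Pi_j(\cdot,\cdot)\le2^j$, $\;\int\Pi_j(x,y)^2dx=2^j$ and the fact that $\Pi_j$ is a contraction.

Take $x=A/l_N^2$ with $A\ge2$. For $j\in\mathcal J$, the number $2^j$ lies between a positive power of $N$ and $CN^{2/(4s_\star+1)}$. Hence, for $N$ large, $|U|\le C\sqrt A\,2^{j/2}/(Nl_N)$ outside an event of probability $Ce^{-x}$.

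Under the null hypothesis, $\mathbb P(|T'|>1/N)\le C/N$. Since $|\mathcal J|\le Ce^{1/l_N^2}$, the first-type error is at most $Ce^{1-A}+C(\ln N)/N$ once $t\ge C\sqrt A+1$. We choose $A$, then $t$, then $N_0$.

Under the alternative, take the level associated with $s$ and a component that achieves the separation. By Lemma 1, $\|\theta\|_2^2$ is an arbitrarily large multiple of $2^{j/2}/(Nl_N)\ge1/N$ when $C^\star$ is large. Chebyshev's inequality for $T'$ concludes. □

**Proposition 4.2.** *For suitable $\tau,C^\star$ and $G\ge8M^3/w$, the test $\Delta^{(2)}$ errs with probability at most $\gamma/4$ on $\Theta_0$ and on each $\Theta_1(s,C^\star(\varrho+G^{-s/(4s+1)}))$, $s\in[s_\star,s^\star]$.*

*Proof.* We condition on the groups of $\mathcal G_0$, which fixes the directions. Under the null hypothesis $b^Y=b^Z$ for every direction. By Lemma 4 the first-type error is at most
$$C\sum_{j\ge j_1}\tau_j^{-1/M}\le C'\tau^{-1/M},$$
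and we choose $\tau$ accordingly.

Under the alternative, take $j=\max\big(j_1,\ j_0+\lceil\log_2G/(4s+1)\rceil\big)$. Then $\varepsilon_j\le C(\varrho+G^{-s/(4s+1)})$. If $\varepsilon_j>\kappa$, the alternative is empty for large $C^\star$.

Otherwise, by Lemma 1, $\|\Pi_j\nabla_l\|_2/\varepsilon_j$ is arbitrarily large for some $l$ when $C^\star$ is large. By Lemma 3, with probability at least $1-\gamma/8$, the function $\Pi_j\nabla_l$ is within $C\varepsilon_j$ of the span of the directions. There are at most $2M$ directions, so one of them satisfies
$$|\langle u,\nabla_l\rangle|>6\tau\varepsilon_j\ge6\tau_j\varrho.$$
Put $x_l=\langle u,p_l\rangle$ and $y_l=\langle u,q_l\rangle$. By (2.1), $D(x,y)>6\tau_j$, and so $\|b^Y-b^Z\|\ge D(x,y)/\sqrt2>4\tau_j$. By Lemma 4, the test then rejects with conditional probability at least $1-\gamma/8$, provided $\tau$ was taken large enough. □

**Theorem 2 (Lower bound).** *There is a constant $c_\star>0$ such that $\mathcal R(\Delta,c_\star)\ge1-\gamma$ for every design and every test $\Delta$.*

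*Proof.* If $\varrho\ge\nu^{-2s^\star/(4s^\star+1)}$, then $\rho(s^\star)\le2\varrho$ and we use Proposition 4.3. Otherwise $\rho(s)\le2\nu^{-2s/(4s+1)}$ for all $s\le s^\star$ and we use Proposition 4.4. Both rely on the fact that the sum of the errors is at least $1-\frac12\sqrt{\chi^2}$. □

**Proposition 4.3.** *For some $c_\star>0$, no test separates $\Theta_0$ from $\Theta_1(s^\star,c_\star\varrho)$ with sum of errors below $1-\gamma$.*

*Proof.* Let $(x,y)$ attain $\varrho$. Let $h$ be a fixed wavelet supported in $[0,1]$, rescaled so that $\|h\|_\infty=1$. Put
$$p_l=1+cx_lh,\qquad q_l=1+cy_lh.$$
For small $c$, the pair $(\overrightarrow p,\overrightarrow q)$ belongs to $\Theta_1(s^\star,c\|h\|_2\varrho)$. We compare it with $(\overrightarrow p,\overrightarrow p)$.

An observation with density $1+mh$ is obtained by drawing a sign $\xi$ with mean $m$ and then a point with density $1+\xi h$. It therefore suffices to compare the signs. By Lemma 5, group $g$ contributes a $\chi^2$-divergence of at most $Cc^2\delta_g^2$, where $\sum_g\delta_g^2=D(x,y)^2\le1$. The total divergence is at most $e^{Cc^2}-1$, which is small for small $c$. □

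**Proposition 4.4.** *For some $c_\star>0$, no test separates $\Theta_0$ from $\bigcup_{s\in[s_\star,s^\star]}\Theta_1(s,c_\star\nu^{-2s/(4s+1)})$ with sum of errors below $1-\gamma$.*

*Proof.* Let $v$ be an eigenvector of $\Gamma$ for $\lambda$, with $|v|_\infty=1$. For a level $j$ with $2^j\ge2L$, choose $d=\lfloor2^j/(2L)\rfloor$ wavelets $\psi_{j,k_i}$ with disjoint supports in $[0,1]$. With independent uniform signs $\zeta_i$, put
$$p_l=1,\qquad q_l=1+v_lh,\qquad h=c_12^{-js}d^{-1/2}\sum_{i\le d}\zeta_i\psi_{j,k_i}.$$
For small $c_1$ this pair belongs to $\Theta_1(s,c_12^{-js})$. The null hypothesis is $p_l=q_l=1$.

*One group.* Consider a group of size $r$. Let $a\in[-1,1]^r$ list the values $v_l$ of its members, and put $\beta^2=(\sum a_i)^2/r$. Averaging over the order of the labels, its likelihood ratio is
$$\sum_k\binom rk^{-1}e_k(a)\,e_k\big((h(Z_i))_i\big).$$
The inner product of the ratios associated with $h$ and $h'$ is therefore
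$$\Phi(\theta)=\sum_k\binom rk^{-1}e_k(a)^2\theta^k,\qquad \theta=\langle h,h'\rangle.$$
Apply Lemma 2 with $|z|\sqrt r=\min(\sqrt k,k/\beta)$, and use $\binom rk\ge(r/k)^k$. This gives
$$\binom rk^{-1}e_k(a)^2\le e^{3k}\max(1,\beta^2/k)^k\le e^{3k}\big(1+\beta^{2k}/k!\big).$$
The coefficient of $\theta$ is exactly $\beta^2$. Hence $0\le\Phi(\theta)\le\exp(e^3\beta^2|\theta|+2e^6\theta^2)$ when $e^3|\theta|\le1/2$, which holds for small $c_1$.

*All groups.* The numbers $\beta^2$ add up to $nv^T\Gamma v\le MN$. Suppose that $2^j\ge\nu^{2/(4s+1)}$. For two independent draws $h,h'$ we then have $|\theta|\le Cc_1^2|U|/\nu$, where $U=d^{-1/2}\sum\zeta_i\zeta_i'$ is sub-Gaussian. Since $G\le\nu^2$, the averaged likelihood ratio $\Lambda_j$ satisfies
$$\mathbb E\Lambda_j^2\le\mathbb E\exp\Big(Cc_1^2\frac N\nu|U|+Cc_1^4U^2\Big). \tag{4.1}$$

If $s_\star=s^\star$, or if $\nu$ is below a constant $\nu_0$, then $N/\nu$ is bounded. We take $s=s^\star$ and the smallest $j$ with $2^j\ge2L\nu^{2/(4s+1)}$. The bound (4.1) tends to one uniformly as $c_1\to0$.

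In the remaining case we mix over levels, as in Spokoiny [15] and [2]. For $\nu_0$ large, there are $J\ge c\ln\nu$ levels of the form $2^j=\nu^{2/(4s_j+1)}$ with $s_j\in[s_\star,s^\star]$. We use $s=s_j$ at level $j$. Since $N/\nu\le1/l_N$, for small $c_1$ the bound (4.1) is at most
$$C\exp(Cc_1^4/l_N^2)\le C'\sqrt{\ln\nu}.$$
Distinct levels give $\theta=0$, so $\mathbb E\Lambda_j\Lambda_{j'}=1$. The $\chi^2$-divergence of $J^{-1}\sum_j\Lambda_j$ is thus at most $C/\sqrt{\ln\nu}$. This is small for large $\nu_0$, chosen independently of $c_1$. □

**Remark 4.1.** If $Nl_N\ge\sqrt G$, the rate is $(Nl_N)^{-2s/(4s+1)}$, because $\varrho\le N^{-1/2}$. The loss found in [2] is then unavoidable. If $N\le\sqrt G$, and in particular if $\Gamma$ is singular, the adaptive and non-adaptive rates coincide.

We now evaluate the rate. A *sign vector* is a nonzero element of $\{-1,0,1\}^M$. In the next statement, constants may also depend on $\Gamma$.

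**Corollary 1.** *Suppose that Assumption 1 holds, that all groups have the same size $r=r_n$, and that $\Gamma$ does not depend on $n$.*

1. *If $\Gamma$ is invertible, $\rho(s)\asymp(nl_N)^{-2s/(4s+1)}$.*
2. *If $\ker\Gamma$ contains a sign vector, $\rho(s)\asymp1$.*
3. *Otherwise $\rho(s)=\varrho+(r/n)^{s/(4s+1)}$. Let $K$ be the largest integer for which some $x\ne y$ satisfy $x^k-y^k\in\ker\Gamma$ for all $1\le k\le K$. Then $2\le K\le2M-2$, and $\rho(s)\to0$ if and only if $r=o(n^{1/K})$. Moreover,*
$$\varrho\asymp\min\big(1,(r^2/n)^{1/6}\big)\quad\text{if }\Gamma\text{ has rank }M-1,$$
$$\varrho\asymp\min\big(1,(r^{2M-2}/n)^{1/(4M-2)}\big)\quad\text{if }\Gamma\text{ has rank }1.$$

*Proof.* Here $D^2=n\sum_kr^{1-k}(x^k-y^k)^T\Gamma(x^k-y^k)$. The first claim follows from Remark 4.1. For the second, a sign vector $\sigma\in\ker\Gamma$ gives $D(\sigma,-\sigma)=0$.

*Bounds on $K$.* The pair $(v,-v)$ with $0\ne v\in\ker\Gamma$ shows that $K\ge2$. Suppose that $2M-1$ powers match. For each $g$, the measures $\sum_l\omega_l(g)\delta_{x_l}$ and $\sum_l\omega_l(g)\delta_{y_l}$ then coincide, by the Vandermonde determinant. Hence
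$$\sigma(t)=(\mathbf 1_{x_l\le t}-\mathbf 1_{y_l\le t})_l\in\ker\Gamma\quad\text{for all }t.$$
This forces $x=y$, so $K\le 2M-2$.

*Consistency.* Rescaling a pair with $K'$ matched powers gives
$$\varrho\ge c\min\big(1,(r^{K'}/n)^{1/(2K'+2)}\big). \tag{4.2}$$
So $r^K=o(n)$ is necessary. Conversely, if $r^K=o(n)$, every limit point of pairs attaining $\varrho$ has $K+1$ matched powers. Then $\varrho\to0$, and also $r/n\to0$.

*Rank one.* All groups have the same weights $\omega$. By the Borsuk–Ulam theorem, the odd map $v\mapsto(\omega\cdot v^k)_{k=1,3,\dots,2M-3}$ from the unit sphere of $\mathbb R^M$ to $\mathbb R^{M-1}$ has a zero. The pair $(v,-v)$ has $2M-2$ matched powers, and (4.2) gives the lower bound.

For the upper bound we use Proposition 1 of Wu and Yang [17]: if two $M$-atomic laws on $[-1,1]$ have their first $2M-1$ moments within $\delta$, their Wasserstein distance $W_1$ is at most $CM\delta^{1/(2M-1)}$. When $D(x,y)\le1$ this applies with $\delta=r^{M-1}/\sqrt n$. Finally $W_1=\int|\omega\cdot\sigma(t)|dt\ge c|x-y|_\infty$, since no sign vector is orthogonal to $\omega$.

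*Rank $M-1$.* The lower bound is (4.2) with $K'=2$. Write $\ker\Gamma=\mathbb Rv$ with $|v|_\infty=v_{l_0}=1$. As $v$ is not a sign vector, $v^3\notin\mathbb Rv$.

Let $D(x,y)\le1$ and $\delta_k=(r^{k-1}/n)^{1/2}$, and assume $\delta_3\le1$. For $k\le3$, the vector $x^k-y^k$ is within $C\delta_k$ of $\mathbb Rv$. This remains true after adding the same bounded constant to all entries of $x$ and $y$, so we may assume $x_{l_0}+y_{l_0}=0$.

Write $x-y=\alpha v+O(\delta_1)$. The coordinate $l_0$ of $x^2-y^2$ vanishes, so $x^2-y^2=O(\delta_2)$. Therefore
$$x^3-y^3=\tfrac14(x-y)^3+\tfrac34(x+y)(x^2-y^2)=\tfrac14\alpha^3v^3+O(\delta_2).$$
Hence $|\alpha|^3\le C\delta_3$, which is the upper bound. □

**Remark 4.2.** Return to the screening example of [2], with three states of the disease instead of two. Suppose that patients come in groups of five, half with composition $(1,1,3)$ and half with composition $(3,1,1)$. The kernel is spanned by $v=(1,-4,1)$. With independent labels, replacing each $p_l$ by $p_l+v_lh$ leaves the law of the sample unchanged, so no test has power. With exact counts, the adaptive minimax rate is $n^{-s/(4s+1)}$ for $s\le1/2$ and $n^{-1/6}$ for $s\ge1/2$.

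We give no closed form for $\varrho$ at intermediate ranks, and we make no claim about the computational cost of the minimization in Section 3.2.

## 5 Appendix

**Lemma 1.** *There is $j_0=j_0(\phi)$ such that every $h\in\mathcal B^s_{2,\infty}(R)$ supported in $[0,1]$ satisfies $\|\Pi_{j'}h\|_2\ge\frac12\|h\|_2-R2^{-js}$ for all $j\ge0$ and $j'\ge j+j_0$.*

*Proof.* Extend $\Pi_j$ to the real line, and choose $j_0$ with $2L\|\phi-\Pi_{j_0}\phi\|_2^2\le1/4$. Let $h_j$ be the projection of $h$ on the span of the $\phi_{jk}$. At each point, at most $2L$ of the functions $(I-\Pi_{j+j_0})\phi_{jk}$ are nonzero. By Cauchy–Schwarz, $\|(I-\Pi_{j+j_0})h_j\|_2\le\|h_j\|_2/2$. It remains to use $\|h-h_j\|_2\le R2^{-js}$ and the monotonicity of $\|\Pi_{j'}h\|_2$ in $j'$. □

**Lemma 2.** *For $a\in\mathbb R^r$ and $z\in\mathbb C$, both $|\prod_i(1+za_i)|$ and $|z|^k|e_k(a)|$ are at most*
$$\exp\Big(|z|\,\Big|\sum_ia_i\Big|+\frac{|z|^2}2\sum_ia_i^2\Big).$$

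*Proof.* Use $|1+za_i|^2\le\exp(2a_i\operatorname{Re}z+|z|^2a_i^2)$, and then Cauchy's formula. □

**Lemma 3.** *There is $\kappa>0$ such that, if $\varepsilon_j\le\kappa$, then with probability at least $1-\gamma/16$ every $\Pi_jp_l$ is within $C\varepsilon_j$ of the span of $\hat p_1,\dots,\hat p_M$.*

*Proof.* Write $d=2^j$, $\varepsilon=\varepsilon_j$ and $B=\kappa/\varepsilon\ge1$. For $u\in\mathcal U_j$, put
$$u_{g,i}^\circ=u(Y_{g,i})-\mathbb Eu(Y_{g,i}),\qquad \xi_g=r_g^{-1/2}\sum_iu^\circ_{g,i},\qquad O_g=r_g^{-1}\sum_{i\ne i'}u^\circ_{g,i}u^\circ_{g,i'}.$$
The vector $\mathbb ES(u)$ lies in the range of $H_1^{\mathcal G_0}$. Expanding the squares gives
$$G_0(\widehat Q-Q_p)(u)=\sum_g\frac2{r_g}\sum_iu_{g,i}^\circ\,\mathbb Eu(Y_{g,i})+\|H_1^{\mathcal G_0}\xi\|^2-\sum_gO_g. \tag{5.1}$$

*The first two terms.* The first is a combination of $M$ centered linear forms in $u$, with coefficients $2\langle u,p_l\rangle$ bounded by $2\sqrt R$. Summing variances over an orthonormal basis of $V_j$ bounds its expected supremum by $C\sqrt{dG}=CG\varepsilon^2$. In the same way, the expected supremum of the second is at most $MRd\le CG\varepsilon^2$.

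*The third term.* Fix $g$, and put $S_I=r_g^{-1/2}\sum_{i\in I}u^\circ_{g,i}$. For a uniformly random subset $I$ we have $O_g=4\,\mathbb E_I[S_IS_{I^c}]$. Let $\theta=\pm\varepsilon^2$, so that $|\theta|B^2=\kappa^2$.

Given $S_I$, the variable $4\theta S_IS_{I^c}$ is a sum of independent centered terms bounded by $16\kappa^2\le1$. Jensen's inequality and $e^y\le1+y+y^2$ for $|y|\le1$ yield
$$\mathbb Ee^{\theta O_g}\le\max_I\mathbb E\exp(16R\theta^2S_I^2).$$
Now $\mathbb ES_I^2\le R$, and $\mathbb ES_I^{2m}\le2\,m!\,(2B^2)^m$ by Hoeffding's inequality. For small $\kappa$ it follows that
$$\mathbb Ee^{\theta O_g}\le1+C\theta^2+C\theta^4B^4\le e^{C'\theta^2}.$$

The symmetric convex body $\mathcal U_j$ has a $1/8$-net, for its own norm, with at most $17^d$ points. By polarization, the supremum of the modulus of a quadratic form on $\mathcal U_j$ is at most twice its maximum on this net. Hence
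$$\mathbb E\sup_{\mathcal U_j}\Big|\sum_gO_g\Big|\le\frac{C(d+G\theta^2)}{|\theta|}\le C'G\varepsilon^2.$$
By (5.1), Markov's inequality and the definition of $\hat p$, we have $\sup_{\mathcal U_j}|Q_{\hat p}-Q_p|\le C\varepsilon^2$ with the required probability.

*From forms to subspaces.* On this event, let $a\in\mathbb R^M$ minimize $\|u\|_2^2+\varepsilon^2|a|^2$, where $u=\Pi_jp_l-\sum_ma_m\hat p_m$. Let $V$ be the minimum. The normal equations give $\langle u,\hat p_m\rangle=\varepsilon^2a_m$, and so
$$\langle u,p_l\rangle=V,\qquad Q_{\hat p}(u)\le\varepsilon^2V.$$
Since $\|u\|_\infty\le R(1+\sqrt M|a|)$, the squared norm of $u$ for the body $\mathcal U_j$ is at most $C(V+\varepsilon^2)$. Therefore
$$\frac w{2M}V^2\le Q_p(u)\le\varepsilon^2V+C\varepsilon^2(V+\varepsilon^2).$$
This gives $\|u\|_2^2\le V\le C'\varepsilon^2$. □

**Lemma 4.** *Identity (3.2) holds with functions $F_{k,g}$ that depend only on $k$ and $r_g$ and whose Lipschitz constants depend only on $M$. For every fixed $u$ with $\|u\|_2\le R^{-1/2}$ and every $\tau\ge1$,*
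$$\mathbb P(\|\hat b-b\|>\tau)\le C\tau^{-1/M}.$$

*Proof.* Fix a group and write $r=r_g$, $W_k=W_k(g;m_1(g))$ and $a_i=\mathbb Eu(Y_{g,i})-m_1$. Then $\sum a_i=0$, and $\mathbb EW_k=r^{-k/2}e_k(a)$ by independence.

*The identity.* Put $\pi_k=r^{-k/2}\sum a_i^k$, so that $\pi_1=0$. By Newton's identities, which remain valid for $k>r$, the quantity $(-1)^{k-1}k\,\mathbb EW_k$ equals $\pi_k$ plus a universal polynomial in $\pi_2,\dots,\pi_{k-1}$. By the binomial formula, for $k\ge2$,
$$\pi_k=b_k+r^{1-k/2}P_k(m_1,\dots,m_{k-1}),$$
with $P_k$ a universal polynomial. These two relations define $F_{k,g}$ on the box $\{|b_i|\le r^{1-i/2}\}$, where $|m_i|\le1$.

On this box each $\pi_k$ with $k\ge2$ is bounded. The derivative of $r^{1-k/2}P_k$ with respect to $b_i$ is $O(r^{(i-k)/2})=O(1)$. So $F_{k,g}$ is Lipschitz, and we extend it by projection on the box.

*The noise.* For $|z|=r^{-1/2}$,
$$\mathbb E\prod_i\big|1+z(u(Y_{g,i})-m_1)\big|^2\le\prod_i\big(1+2a_i\operatorname{Re}z+4|z|^2\big)\le e^4.$$
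Parseval's formula on this circle gives $\sum_{k\ge0}\mathbb EW_k^2\le e^4$.

Write $H_k=H_k^{\mathcal G_1}$ and $\eta=\hat b_1-b_1=H_1W_1$. Define
$$\Xi^2=1+\sum_{k=1}^{2M-1}\|H_k(W_k-\mathbb EW_k)\|^2+\sum_g(H_1)_{gg}\sum_{k\ge0}W_k(g)^2.$$
The groups are independent and the traces are at most $M$, so $\mathbb E\Xi^2\le C$. Moreover $\|\eta\|\le\Xi$.

*The centering.* Since $\hat\mu_g=m_1(g)+r_g^{-1/2}\eta(g)$, for $k\le r_g$ we have
$$W_k(g;\hat\mu_g)=\sum_{i=0}^k\binom{r_g-i}{k-i}\Big(-\frac{\eta(g)}{r_g}\Big)^{k-i}W_i(g).$$
For $k>r_g$, both $W_k(g;\hat\mu_g)$ and $W_k(g)$ vanish. By (3.1), $|\eta(g)|^m\le(H_1)_{gg}^{1/2}\,\Xi^m$ for $m\ge1$. Hence
$$\big\|\big(W_k(g;\hat\mu_g)-W_k(g)\big)_g\big\|\le C\Xi^{k+1}.$$

As $H_kb_k=b_k$, subtracting (3.2) from the definition of $\hat b_k$ gives
$$\|\hat b_k-b_k\|\le C\Xi^{k+1}+C\sum_{i<k}\|\hat b_i-b_i\|.$$
By induction $\|\hat b-b\|\le C\Xi^{2M}$, and Markov's inequality concludes. □

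**Lemma 5.** *Let $x,y\in[-1,1]^r$ each take at most $M$ values, and suppose that*
$$\delta^2:=\sum_{k=1}^{2M-1}r^{-k}\Big(\sum_i(x_i^k-y_i^k)\Big)^2\le1.$$
*Let $P_x$ be the law of $r$ independent signs with means $cx_i$, listed in uniformly random order. If $c$ is below a constant depending only on $M$, then $\chi^2(P_y,P_x)\le Cc^2\delta^2$.*

*Proof.* Let $\bar x$ be the mean of the $x_i$, and put $\mu=c\bar x$, $a=x-\bar x$ and $b=y-\bar x$. Let $Q$ be the law of i.i.d. signs $\xi_i$ with mean $\mu$. Put
$$\eta_i=\frac{\xi_i-\mu}{1-\mu^2},\qquad T=r^{-1/2}\sum_i\eta_i.$$
For $c\le1/12$, Hoeffding's lemma gives $\mathbb E_Qe^{T^2/4}\le2$. The density of $P_x$ with respect to $Q$ is
$$\Lambda_x=\sum_{k=0}^r\binom rk^{-1}c^k\,e_k(a)\,e_k(\eta),$$
and $\Lambda_y$ is obtained by replacing $a$ with $b$.

*Upper bound on $|\Lambda_x-\Lambda_y|$.* Lemma 2 with $|z|=\sqrt{k/r}$ gives
$$|e_k(\eta)|\le(r/k)^{k/2}e^{\sqrt k|T|+2k}\le(r/k)^{k/2}e^{T^2/16+6k}.$$
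Put $\Delta_m=\sum_i(a_i^m-b_i^m)$. For $m\le2M-1$, the binomial formula gives $|\Delta_m|\le C\delta r^{m/2}$. The entries of $a$ and $b$ take at most $2M$ values, so $(\Delta_m)$ satisfies a linear recurrence of order $2M$ with bounded coefficients. As $\Delta_0=0$,
$$|\Delta_m|\le C_1^m\,\delta\,r^{\min(m,2M-1)/2}\qquad\text{for all }m\ge1.$$

Take $1\le k\le r$ and $|z|=c_2\sqrt{k/r}$, with $c_2=\min(1/4,1/(2C_1))$. The logarithms of $\prod(1+za_i)$ and $\prod(1+zb_i)$ differ by at most $\sum_m|z|^m|\Delta_m|\le\delta k^M$. Both products have modulus at most $e^k$, by Lemma 2 and $|\sum b_i|\le\sqrt r$. They therefore differ by at most $\delta k^Me^k$. Cauchy's formula yields
$$|e_k(a)-e_k(b)|\le C^k\delta\,(r/k)^{k/2}.$$
Using $\binom rk\ge(r/k)^k$ and summing over $k$, we obtain for small $c$
$$|\Lambda_x-\Lambda_y|\le Cc\,\delta\,e^{T^2/16}. \tag{5.2}$$

*Lower bound on $\Lambda_x$.* The density depends only on the number $m$ of positive signs. Suppose first that $0<m<r$. Tilt both laws by $\exp(t\sum\xi_i)$, choosing $t$ so that this number has mean $m$ under the tilted $P_x$.

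By Hoeffding [11], a sum of $r$ independent Bernoulli variables with integer mean $m$ equals $m$ with probability at least $\mathbb P(\mathrm{Bin}(r,m/r)=m)$. This is in turn at least the probability of $m$ under the tilted $Q$, which is binomial. So $\Lambda_x$ is at least the ratio of the two normalizing constants:
$$\Lambda_x\ge\prod_i\Big(1+\frac{ca_i\theta}{1+\mu\theta}\Big),\qquad\theta=\tanh t.$$
For $m\in\{0,r\}$ the same formula holds, with equality and $\theta=\mp1$. Since $\sum a_i=0$ and $\sum a_i^2\le r$, we get $\Lambda_x\ge\exp(-4c^2r\theta^2)$.

The tilt moves the mean of the $i$-th sign by $\theta(1-c^2x_i^2)/(1+cx_i\theta)$. This shift has the sign of $\theta$ and modulus at least $|\theta|/2$. Hence $|T|\ge\sqrt r|\theta|/2$, and
$$\Lambda_x\ge e^{-16c^2T^2}\ge e^{-T^2/8}.$$
Together with (5.2), this gives
$$\chi^2(P_y,P_x)=\mathbb E_Q\frac{(\Lambda_x-\Lambda_y)^2}{\Lambda_x}\le Cc^2\delta^2\,\mathbb E_Qe^{T^2/4}\le 2Cc^2\delta^2.\qquad\square$$
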